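# How Many Mondrians Does It Take to Learn the Kernel Width?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mondrian kernel of Balog et al. (2016) approximates the Laplace kernel at all widths with one set of $M$ random partitions, so its marginal likelihood can be maximized in a single sweep. We ask whether the sweep finds the right width. For $N$ noisy grid observations of a Laplace-kernel Gaussian process in any fixed dimension, there are two thresholds, $M\approx N^{1/2}$ and $M\approx N^{3/4}$, which we determine with their logarithmic factors. Below the first, the selected inverse width grows with the length of the sweep, whatever the truth. Between the two, it is consistent but too large, by an explicit amount that dominates the statistical error. At the second, its error is asymptotically the sum of a Gaussian variable, a constant and a Chernoff variable. Above the second, it matches exact maximum likelihood. A corrected sweep does so with $N^{1/2+\varepsilon}$ partitions, and the exponent $1/2$ is optimal.

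## 1 INTRODUCTION

Random features (Rahimi and Recht, 2007) turn kernel learning into linear learning, usually for one kernel width at a time. Balog et al. (2016) observed that the cells of a Mondrian process (Roy and Teh, 2009) with lifetime $\lambda$ are random features for the Laplace kernel with inverse width $\lambda$. Letting $M$ Mondrians grow therefore visits every width, and the marginal likelihood can be updated after each cut.

They showed that this sweep is fast. To our knowledge, nobody has asked whether it is correct. There is reason to ask: on data with true lifetime $10$ they selected about $19$, and Osborne and O'Reilly (2025), using rotated Mondrians, selected about $21$. Those were single runs scored by validation error, so they are only suggestive. They do point to a confound, however. A longer lifetime gives a narrower kernel, but it also gives more features, and the sweep may reward it for the second reason.

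We quantify this effect for the marginal likelihood. We obtain:

- a graph Laplacian, built from the corners of Mondrian cells, that determines the bias and its sign (Section 3);
- the thresholds for consistency and efficiency, with the limit law of the selected lifetime (Section 4); and
- a corrected sweep that is efficient with a nearly minimal number of Mondrians (Section 5).

## 2 THE LIFETIME SWEEP

### 2.1 MONDRIAN PROCESS AND KERNEL

The Mondrian process $\Pi_\lambda$ starts from the single cell $[0,1]^D$. Each cell $B=B_1\times\dots\times B_D$ is cut independently, in dimension $d$ at rate $|B_d|$, at a uniform location. We use three known facts.

1. Points $x,x'$ share a cell with probability $e^{-\lambda\|x-x'\|_1}$ (Balog et al., 2016, Proposition 1).
2. The number $\nu$ of cells is dominated by a geometric variable (ibid., Supplement A).
3. The sides of the cell containing a given point are independent, and each has its one-dimensional law (Mourtada et al., 2020, Proposition 1).

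Integrating the third fact over the point gives, for nonnegative $g_d$,
$$\mathbb E\sum_{B\in\Pi_\lambda}\prod_d g_d(B_d)=\prod_d\mathbb E\sum_U g_d(U),\tag{1}$$
where $U$ runs over the intervals cut from $[0,1]$ by a Poisson process of rate $\lambda$. In particular $\mathbb E\nu=(1+\lambda)^D$.

Let $1_B$ be the indicator vector of the inputs lying in $B$. The Mondrian kernel matrix of $M$ independent Mondrians is
$$K_M(\lambda)=\frac1M\sum_{i=1}^M\sum_{B\in\Pi^i_\lambda}1_B1_B^T .$$
Its mean is the Laplace kernel matrix $K(\lambda)$.

### 2.2 STATISTICAL MODEL

The inputs are the $N=n^D$ points of the grid $\{(i-\frac12)/n:1\le i\le n\}^D$. The responses are $y\sim\mathcal N(0,K(\lambda_0)+\delta^2I)$, independent of the Mondrians, with $\delta>0$ known. Up to a constant, minus twice the log marginal likelihood is
$$Q_M(\lambda)=y^T(K_M(\lambda)+\delta^2I)^{-1}y+\log\det(K_M(\lambda)+\delta^2I).$$
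Let $Q$ be the same expression with $K$ in place of $K_M$. The sweep covers $\mathcal I=[\Lambda_-,\Lambda]$, where $0<\Lambda_-<\lambda_0<\Lambda$. Let $\hat\lambda_M$ and $\hat\lambda_\infty$ be any measurable minimizers of $Q_M$ and $Q$ on $\mathcal I$.

Limits are taken as $N\to\infty$, with $M=M_N$ and everything else fixed. The natural unit for $M$ is the effective dimension
$$m=\operatorname{tr}\big[K(\lambda_0)(K(\lambda_0)+\delta^2I)^{-1}\big]\asymp\sqrt N(\log N)^{D-1}$$
(see Supplement A.1). We write $\rho=m/M$, $\theta=(2\lambda)^D$ and $\theta_0=(2\lambda_0)^D$.

## 3 CORNERS OF A MONDRIAN

With many data points, the likelihood sees a cell mainly through its corners. Call a corner *interior* if it lies in $(0,1)^D$. Give it the sign $(-1)^k$, where $k$ is the number of its coordinates that are left endpoints. For boxes $B,B'$, let $L_{BB'}$ be the sum, over their common interior corners, of the product of the two signs.

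Each interior corner created by a cut belongs to both new cells, with opposite signs. Later cuts pass it to exactly one daughter and keep its sign. Hence $L=(L_{BB'})_{B,B'\in\Pi_\lambda}$ is almost surely the Laplacian of a multigraph whose vertices are cells and whose edges are interior corners. Degrees are at most $2^D$, so $\|L\|_{\rm op}\le2^{D+1}$. Define
$$V(\lambda)=\frac{\mathbb E\operatorname{tr}L^2}{2\theta^2},\qquad b=-\frac{2\lambda_0V'(\lambda_0)}{D^2}.$$

**Proposition 1 (Corner formula).** *Let $a(s,\lambda)=2s+2s^2\int_0^1(1-x)e^{-(2\lambda-s)x}dx$ and $a(\lambda)=a(\lambda,\lambda)=4\lambda-2+2e^{-\lambda}$. Then*
$$\mathbb E\operatorname{tr}L^2=a(\lambda)^D+2D\int_0^\lambda a(s,\lambda)^{D-1}ds .$$
*The function $V$ is strictly decreasing, and $b\ge 2/(D\theta_0)>0$.*

*Proof.* The degree $L_{BB}$ is the product over $d$ of the number of interior endpoints of $B_d$. In one dimension, $k\ge1$ cuts give squared degrees summing to $4k-2$. By (1), the diagonal of $L$ contributes $a(\lambda)^D$.

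The off-diagonal contribution $H$ is twice the expected number of ordered pairs of corners $(v,v')$, possibly equal, that join the same two cells. Both corners of such a pair were created by the cut that separated those cells. If that cut occurs at time $s$, the corners stay together on both sides with probability $e^{-2(\lambda-s)\|v-v'\|_1}$. Sum over pairs, multiply by the cutting rate and apply (1) at time $s$. The cut dimension contributes $1$. Every other dimension contributes $a(s,\lambda)$, since intervals of length $x$ with two interior endpoints have intensity $s^2(1-x)e^{-sx}dx$. This proves the formula.

Since $a(s,\lambda)\ge2s$, we have $H\ge\theta$. Since $a(s,\lambda)$ decreases in $\lambda$, we have $H'\le2Da(\lambda)^{D-1}$. The inequality $\tanh(\lambda/2)\le\lambda/2$ is equivalent to $\lambda(a'(\lambda)+2)\le2a(\lambda)$, so $\lambda(a^D+H)'\le2Da^D$. Therefore $-\lambda V'\ge DH/\theta^2\ge D/\theta$. ∎

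For $D=1$ this gives $b=\big(3\lambda_0-2+(\lambda_0+2)e^{-\lambda_0}\big)/(2\lambda_0^2)$.

## 4 THE SELECTED LIFETIME

### 4.1 TOO FEW MONDRIANS

The Mondrian kernel converges uniformly to the Laplace kernel as soon as $M\to\infty$. That is not enough for learning its width.

**Proposition 2 (Inconsistency).** *Suppose $M\to\infty$ and $M/m\to0$. There is a constant $C_0$, depending only on $D$ and $\lambda_0$, such that for every $\ell\in\mathcal I$,*
$$\limsup\ \mathbb P(\hat\lambda_M\le\ell)\le C_0\Big(\frac{1+\ell}{\Lambda}\Big)^D .$$

*Proof.* See Supplement A.6. ∎

A long sweep thus selects a lifetime of the order of its own length.

### 4.2 THE LIKELIHOOD PATH

With more Mondrians, the approximation adds a smooth tilt and a rough noise to the exact objective.

**Proposition 3 (Path decomposition).** *If $M/m\to\infty$, then on $\mathcal I$,*
$$\big[Q_M\big]_{\lambda_0}^{\lambda}=\big[\,Q+m\rho V+\mathcal M\,\big]_{\lambda_0}^{\lambda}+\int_{\lambda_0}^\lambda e(s)\,ds .$$
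*Here $\sup_s\mathbb E|e(s)|=o(m\rho+\sqrt m)$, and $\mathcal M$ is a martingale in the lifetime with $\mathbb E(\mathcal M(\lambda)-\mathcal M(\lambda'))^2\le Cm\rho|\lambda-\lambda'|$.*

*Proof.* See Supplement A.4. ∎

### 4.3 BIAS AND LIMIT LAW

The curvature of $Q$ has order $m$. The data, the tilt and the noise should therefore move the minimizer by $m^{-1/2}$, $m/M$ and $M^{-1/3}$ respectively. All three scales meet at $M=m^{3/2}$.

Let $Z$ be standard normal. Let $\mathbb T$ be an independent *Chernoff variable*, the minimizer of $s^2+\mathbb B(s)$ for a two-sided standard Brownian motion $\mathbb B$. Put
$$\tau^2=4D\,\theta_0^{-2}a(\lambda_0)^{D-1}\big(5\lambda_0-4+(\lambda_0+4)e^{-\lambda_0}\big).$$

**Proposition 4 (Main result).** *The exact estimator satisfies $\sqrt m(\hat\lambda_\infty/\lambda_0-1)\Rightarrow2Z/D$. If $M/m\to\infty$, then $\hat\lambda_M$ is consistent, and:*

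*(a) If $M/m^{3/2}\to0$, then $\frac Mm(\hat\lambda_M/\lambda_0-1)\to b$ in probability. For any continuous positive prior density on $\mathcal I$, the Mondrian posterior of $\frac Mm(\lambda/\lambda_0-1)$ also concentrates at $b$.*

*(b) If $M/m^{3/2}\to c\in(0,\infty)$, then*
$$\sqrt m\Big(\frac{\hat\lambda_M}{\lambda_0}-1\Big)\Rightarrow\frac2DZ+\frac bc+\Big(\frac{16\tau^2}{D^4c}\Big)^{1/3}\mathbb T .$$

*(c) If $M/m^{3/2}\to\infty$, then $\sqrt m(\hat\lambda_M-\hat\lambda_\infty)\to0$ in probability.*

*Proof.* See Supplement A.5. ∎

In case (a) the selected kernel is too narrow with probability tending to one. Equal-tailed credible intervals from the Bayesian procedure of Balog et al. then have coverage tending to zero.

## 5 A CORRECTED SWEEP

Extrapolation in $M$ removes the tilt, and smoothing in $\lambda$ removes the roughness. Fix $\varepsilon\in(0,1)$ and an integer $r\ge2/\varepsilon$. Let $\varphi$ be a $C^1$ function supported on $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,r-1$.

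**Algorithm 1.**

1. Run sweeps with $M,2M,\dots,rM$ Mondrians, which may be shared between sweeps.
2. Form $\tilde Q=\sum_{k=1}^rw_kQ_{kM}$, where $w_k=\prod_{l\le r,\,l\ne k}k/(k-l)$.
3. Convolve $\tilde Q$ with $\varphi_h=h^{-1}\varphi(\cdot/h)$, where $h=N^{-\varepsilon/5}$.
4. Return a minimizer $\tilde\lambda$ on $[\Lambda_-+h,\Lambda-h]$.

**Proposition 5.** *If $M\ge N^{1/2+\varepsilon}$, then $\sqrt m(\tilde\lambda-\hat\lambda_\infty)\to0$ in probability.*

*Proof.* See Supplement A.7. ∎

The Cholesky updates of a sweep cost $\mathcal O(M^3)$ in total. For an efficient estimate, the correction lowers this from over $N^{9/4}$ to $N^{3/2+3\varepsilon}$.

Both $\hat\lambda_M$ and $\tilde\lambda$ can be computed from the cell sums $1_B^Ty$, because $Q_M-|y|^2/\delta^2$ can. No such method attains the rate $m^{-1/2}$ uniformly near $\lambda_0$ with $M=o(m)$.

**Proposition 6.** *There is $c>0$ such that, with $\lambda_1=\lambda_0+2c/\sqrt M$, every function $\check\lambda$ of $M$ Mondrians of lifetime $\Lambda$ and their cell sums satisfies*
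$$\max_{i=0,1}\mathbb P_{\lambda_i}\big(|\check\lambda-\lambda_i|\ge c/\sqrt M\big)\ge\tfrac14 .$$

*Proof.* By Lemma 2 below, the two covariance matrices of $y$ agree as quadratic forms up to a factor $1\pm C(\lambda_1-\lambda_0)$. The two laws of any $k$ linear statistics therefore have Kullback–Leibler divergence at most $Ck(\lambda_1-\lambda_0)^2$. Here $\mathbb Ek=M(1+\Lambda)^D$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$, which gives the claim. ∎

## 6 RELATED WORK

The closest work is by Potapczynski et al. (2021). For $M$ Fourier features and fixed data, they show that the two terms of the log likelihood have opposite biases of order $1/M$. They observe in experiments that length-scales are underestimated, but do not prove a result about the maximizer. For Mondrian features, Proposition 4 proves such a bias and determines its constant and its growth with $N$.

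Other guarantees concern a fixed kernel. They include leverage bounds (Bach, 2017; Avron et al., 2017), divergence bounds (Daskalakis et al., 2020) and prediction rates for random tree features (McCartan and Huang, 2026).

Fixed-domain theory for the exact likelihood is due to Ying (1993) for the noiseless product kernel and to Chen et al. (2000) for noisy data in one dimension. For $D=1$, our statement about $\hat\lambda_\infty$ recovers the limit found by the latter. Tang et al. (2021) treat noisy Matérn fields, and Zhang et al. (2021) treat Vecchia's deterministic approximation.

Cube-root limits go back to Chernoff (1964) and Kim and Pollard (1990), and their removal by smoothing to Horowitz (1992). Nowozin (2018) extrapolates Monte Carlo evidence estimates in the number of samples. Cattaneo et al. (2023) extrapolate Mondrian forests in the lifetime.

## 7 CONCLUSION

The lifetime sweep needs about $N^{1/2}$ Mondrians to be consistent and about $N^{3/4}$ to be efficient. A simple correction nearly closes this gap.

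Our proofs assume a regular grid and a well-specified model with known noise level. On a grid the exact likelihood also has Kronecker shortcuts, which the sweep does not use. Scattered inputs, selection by validation error and the exact limit when $M\asymp m$ are not treated here.

# Supplementary material

## A Proofs

Throughout, $N$ is large. Unless stated otherwise, constants may depend on $D,\delta,\lambda_0,\mathcal I$ and on orders of moments or derivatives, but not on $N$, $M$ or $\lambda\in\mathcal I$. We write $|F|=(F^TF)^{1/2}$ and $F+t$ for $F+tI$.

### A.1 A reference matrix

Let $\mathsf P$ be the Laplacian of the path on $n$ vertices. Put $G=(n\mathsf P+I/n)^{-1}$ and $\Gamma=G^{\otimes D}$. The eigenvectors of $G$ are $\psi_0=n^{-1/2}$ and $\psi_j(x)=\sqrt{2/n}\cos\pi jx$ for $1\le j<n$. The eigenvalues are
$$g_j=\frac n{1+\omega_j^2},\qquad\omega_j=2n\sin\frac{\pi j}{2n}\in[2j,\pi j].$$
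For a multi-index $j$, let $\gamma_j=\prod_dg_{j_d}$ and $p_j=\gamma_j/(\gamma_j+t)$. Set $\mu(t)=\sum_jp_j$. Note that $p_j$ decreases in each $j_d$. Call a sequence $t=t_N$ *admissible* if it is bounded away from $0$ and $t/N\to0$.

**Lemma 1.** *Let $\mathsf N(x)=\#\{j:\gamma_j\ge N/x^2\}$. For admissible $t$ and $x=\sqrt{N/t}$, we have $\mu(t)\asymp\mathsf N(x)\asymp x\log^{D-1}x$, with constants depending only on $D$. If $\phi(\infty)=0$ and $\phi'(u)=O((1+u)^{-3})$, then*
$$\frac1{\mu(t)}\sum_j\phi\big(\sqrt{t/\gamma_j}\big)\to\frac2\pi\int_0^\infty\phi .\tag{2}$$
*Moreover $\mu(st)\le Cs^{-1/2}\mu(t)$ for all $s\ge1$, and $\sum_{j:j_d=0}p_j=o(\mu(t))$.*

*Proof.* Summing over one coordinate at a time gives $\mathsf N(x)\le Cx\log^{D-1}(e+x)$ for all $x>0$.

Now let $x\to\infty$ with $x=O(\sqrt N)$. For fixed $k$, indices with some $j_d\notin[k,n/k]$ contribute $o(x\log^{D-1}x)$. This is immediate for $D=1$, and otherwise follows from the same bound in the other $D-1$ coordinates. On the remaining indices, $(1+\omega_{j_d}^2)^{1/2}/(\pi j_d)$ is uniformly close to $1$ when $k$ is large. Hence
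$$\mathsf N(x)\sim\operatorname{vol}\Big\{v\in[1,n]^D:\pi^D\prod_dv_d\le x\Big\}\sim\pi^{-D}x(\log n)^{D-1}q_D\Big(\frac{\log x}{\log n}\Big),$$
where $q_D$ is the density of a sum of $D$ independent uniform variables on $[0,1]$.

On $(0,D/2+1/4]$ we have $q_D(u)\asymp u^{D-1}$, and the display also gives $\mathsf N(ux)/\mathsf N(x)\to u$. All claims now follow from
$$\sum_j\phi\big(\sqrt{t/\gamma_j}\big)=-\int_0^\infty\phi'(u)\,\mathsf N(ux)\,du,$$
the upper bound on $\mathsf N$, and dominated convergence. For $\mu$, take $\phi(u)=(1+u^2)^{-1}$. ∎

In particular, $\mu(st)\sim\mu(t)/\sqrt s$ for fixed $s>0$, and $\sum_jp_j^2\sim\mu(t)/2$.

**Lemma 2.** *Uniformly on compact sets of $\lambda>0$, we have $c\Gamma\preceq K\preceq C\Gamma$ and $\pm\partial_\lambda^kK\preceq C\Gamma$. For admissible $t$, the matrix $(\Gamma+t)^{-1/2}(K-\theta\Gamma)(\Gamma+t)^{-1/2}$ has trace norm $o(\mu(t))$.*

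*Proof.* The matrix $K$ is the $D$-th tensor power of the one-dimensional kernel matrix, whose tridiagonal inverse is
$$\frac{\mathsf P}{2\sinh(\lambda/n)}+\tanh\Big(\frac\lambda{2n}\Big)I+\frac{e_1e_1^T+e_ne_n^T}{1+e^{\lambda/n}} .$$
Conjugate this by $G^{1/2}$. The quantities $\operatorname{tr}G/n$, $G_{11}$ and $G_{nn}$ are bounded. So the result has spectrum in $[c,C]$, has bounded derivatives in $\lambda$, and differs from $I/(2\lambda)$ by $O(1)$ in Frobenius norm. Thus
$$K=\Gamma^{1/2}(2\lambda I+T)^{\otimes D}\,\Gamma^{1/2},\qquad\operatorname{tr}T^2\le C,$$
and the first claims follow.

By Cauchy–Schwarz and the monotonicity of $p_j$, the squared trace norm is at most
$$C\mu(t)\sum_d\sum_jp_j|T\psi_{j_d}|^2\le C\mu(t)\operatorname{tr}T^2\sum_d\sum_{j:j_d=0}p_j=o(\mu(t)^2).\qquad∎$$

The resolvent identity now gives $m\sim\mu(\delta^2/\theta_0)\asymp\sqrt N(\log N)^{D-1}$.

**Lemma 3.** *Every box satisfies $1_B^T(\Gamma+t)^{-1}1_B\le10^D\mu(t)$ for all $t>0$. For fixed boxes $B,B'$, admissible $t$ and $k=1,2$,*
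$$\frac{1_B^T\,\Gamma^{k-1}(\Gamma+t)^{-k}\,1_{B'}}{\mu(t)}\to\frac{L_{BB'}}k .$$

*Proof.* Let $\bar x$ be the fraction of one-dimensional grid points that are at most $x$. For $j\ge1$,
$$\langle1_{(x_-,x_+]},\psi_j\rangle=\sqrt{2n}\,(\sin\pi j\bar x_+-\sin\pi j\bar x_-)/\omega_j .$$
So $w_d(j)=\langle1_{B_d},\psi_j\rangle\langle1_{B'_d},\psi_j\rangle/g_j$ satisfies $|w_d|\le10$. The bilinear form equals $\sum_jp_j^k\prod_dw_d(j_d)$, which proves the bound.

Let $l_d$ be the signed number of common interior endpoints of $B_d$ and $B_d'$, so that $L_{BB'}=\prod_dl_d$. Expand products of sines into cosines. Then $w_d(j)-l_d$ is $O((1+j)^{-2})$ plus boundedly many cosines in $j$, with frequencies bounded away from $2\pi\mathbb Z$. Its partial sums are therefore bounded.

By summation by parts, replacing $w_d$ with $l_d$ changes the form by $O(\sum_{j:j_d=0}p_j)=o(\mu(t))$. Do this for each $d$ and apply Lemma 1. ∎

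### A.2 Moment bounds

For one Mondrian at lifetime $\lambda$, let $\pi$ be the rate measure of its possible next cuts. It is Lebesgue measure on locations, for each cell and dimension, and has mass at most $D\nu$. A cut produces two boxes $B^<$ and $B^>$. Put
$$W=\sum_B1_B1_B^T+\int\big(1_{B^<}1_{B^<}^T+1_{B^>}1_{B^>}^T\big)\,d\pi .$$
A symmetric matrix $X$ determined by one Mondrian is *dominated* if $\pm X\preceq CW$. Write $\bar X$ for its average over the $M$ Mondrians and $\Delta_X=\bar X-\mathbb EX$.

We use the noncommutative Rosenthal inequality (Junge and Xu, 2008). For i.i.d. symmetric random matrices and $p\ge2$, it gives
$$\mathbb E\operatorname{tr}|\Delta_X|^p\le C_p\Big(M^{-p/2}\operatorname{tr}(\mathbb EX^2)^{p/2}+M^{1-p}\,\mathbb E\operatorname{tr}|X|^p\Big),\tag{3}$$
with $C_p$ depending only on $p$.

**Lemma 4.** *For $p\ge0$, $\mathbb E[\nu^pW]\preceq C\Gamma$. If $X$ is dominated, $p\ge2$ and $\mu(t)=O(M)$, then*
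$$\mathbb E\operatorname{tr}\big|(\Gamma+t)^{-1/2}\Delta_X(\Gamma+t)^{-1/2}\big|^p\le C\mu(t)\big(\mu(t)/M\big)^{p/2}.$$

*Proof.* A node of depth $k$ is described by the dimensions, sides, locations and times of the cuts leading to it. For each of the $(2D)^k$ choices of dimensions and sides, the locations and times have intensity at most Lebesgue measure on $[0,1]^k\times\{0<t_1<\dots<t_k\le\Lambda\}$. Given these cuts, the rest of the tree consists of $k+1$ Mondrians on subboxes, so $\nu^p$ has conditional mean at most $C(k+1)^p$.

Each endpoint of the node is $0$, $1$ or one of the locations, and no location is used twice. A possible next cut adds one more location. Since $\sum_k(k+1)^p(2D\Lambda)^k/k!<\infty$,
$$\mathbb E[\nu^pW]\preceq C\int1_B1_B^T\,d\beta^{\otimes D},$$
where $\beta$ is $(\text{Dirac}_0+\text{Leb})\otimes(\text{Dirac}_1+\text{Leb})$ on endpoints $x_-<x_+$. The intervals of a unit-rate Poisson partition have intensity $e^{-(x_+-x_-)}\beta$. So the integral is at most $e^DK(1)\preceq C\Gamma$.

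Let hats denote conjugation by $(\Gamma+t)^{-1/2}$. Lemma 3 gives $\operatorname{tr}\hat W\le C\nu\mu(t)$. Write $\hat X=\hat W^{1/2}T\hat W^{1/2}$ with $\|T\|_{\rm op}\le C$. Then $\hat X^2\preceq C\nu\mu(t)\hat W$. Hence $\mathbb E\hat X^2\preceq C\mu(t)\Gamma(\Gamma+t)^{-1}$ and $\mathbb E\operatorname{tr}|\hat X|^p\le C\mu(t)^p$. Apply (3). ∎

**Whitening.** From here through A.5, we assume $M\ge m$ and conjugate all kernel matrices, including $W$, by $\Sigma_0^{-1/2}$, where $\Sigma_0=K(\lambda_0)+\delta^2$. Let $\Sigma$ and $S$ be the images of $K+\delta^2$ and $K_M+\delta^2$. Put
$$\zeta=\Sigma_0^{-1/2}y,\quad u_B=\Sigma_0^{-1/2}1_B,\quad A=\Sigma^{-1},\quad R=S^{-1},\quad\Delta=S-\Sigma,\quad E=A^{1/2}\Delta A^{1/2}.$$
Then $\zeta$ is standard normal, $A$ and $\Sigma$ are bounded, and $|u_B|^2\le Cm$. The matrices $\mathbb E[\nu^pW]$ and $\partial^k_\lambda\Sigma$, for $k\ge1$, have operator norm $O(1)$ and trace norm $O(m)$.

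We use the norms $\|F\|_p=(m^{-1}\mathbb E\operatorname{tr}|F|^p)^{1/p}$, which satisfy Hölder's inequality. For dominated $X$ and $p\ge2$, Lemma 4 says that $\|\Delta_X\|_p\le C\sqrt\rho$.

We have no small bound on the operator norm of $E$. The next lemma controls the inverse by passing to larger noise levels instead.

**Lemma 5.** *For $p\ge2$, $\|(I+E)^{-1}-I\|_p+\|R-A\|_p\le C\sqrt\rho$.*

*Proof.* For $s\ge1$, let $k_s$ count the eigenvalues of $I+E$ that are at most $1/(2s)$. On a subspace of dimension $k_s$, as quadratic forms,
$$K_M+s\delta^2\le s(K_M+\delta^2)\le\tfrac12(K+s\delta^2),$$
and so $K_M-K\le-c(\Gamma+s\delta^2)$ there. Lemma 4 with $t=s\delta^2$ and Lemma 1 give $\mathbb Ek_s\le Cm\rho^{q/2}s^{-q/4}$ for every $q\ge2$. Now
$$\operatorname{tr}|(I+E)^{-1}-I|^p\le2^p\operatorname{tr}|E|^p+\sum_{s=1,2,4,\dots}(4s)^pk_s .$$
Take $q=4p+4$. Finally, $R-A=A^{1/2}((I+E)^{-1}-I)A^{1/2}$. ∎

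**Lemma 6.** *Let $T=\operatorname{tr}(F_1\Delta_{X_1}\cdots F_k\Delta_{X_k})$, where the $X_l$ are dominated and the $F_l$ are deterministic, bounded and independent of $M$. Then $\operatorname{Var}T\le Cm\rho$, and $\mathbb ET$ is a polynomial in $1/M$ of degree less than $k$ with no constant term.*

*Proof.* Expand the averages. A term in which some Mondrian occurs only once has mean zero. Each remaining pattern involves $j\le k/2$ distinct Mondrians and has weight $M^{-k}M(M-1)\cdots(M-j+1)$. This proves the claim about the mean.

Let $T^-$ be obtained by deleting the first Mondrian's contribution $X_l/M$ from each $\Delta_{X_l}$. The Efron–Stein inequality gives $\operatorname{Var}T\le M\,\mathbb E(T-T^-)^2$. The difference is a finite sum of terms
$$M^{-j}\operatorname{tr}(H_1X_{l_1}\cdots H_jX_{l_j}),\qquad j\ge1.$$
Each $H_i$ is independent of the first Mondrian. It is either deterministic and bounded, or satisfies $\|H_i\|_q\le C$ for all $q\ge2$.

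By domination, such a term is at most $C\prod_i(\|W^{1/2}H_iW^{1/2}\|_{\rm tr}/M)$ in absolute value. For $q\ge2$, Cauchy–Schwarz, Jensen's inequality and independence give
$$\mathbb E\|W^{1/2}HW^{1/2}\|_{\rm tr}^q\le\mathbb E\big[(\operatorname{tr}W)^{q-1}\operatorname{tr}(|H|^qW)\big]\le Cm^{q-1}\operatorname{tr}\big(\mathbb E|H|^q\;\mathbb E[\nu^{q-1}W]\big)\le Cm^q .$$
Thus $\mathbb E(T-T^-)^2\le C\rho^2$. ∎

### A.3 Estimates at a fixed lifetime

Put $z=(\lambda/\lambda_0)^{D/2}$ and $\Psi(\lambda)=z+z^{-1}-2$.

**Lemma 7.** *For $k\ge1$, $\sup_{\mathcal I}|Q^{(k)}|=O_P(m)$. Also $(Q-Q(\lambda_0))/m\to\Psi$ in $C^2(\mathcal I)$ in probability, and $Z_N:=-\lambda_0Q'(\lambda_0)/(D\sqrt m)\Rightarrow Z$.*

*Proof.* Each $Q^{(k)}$ has the form $\zeta^TF\zeta+\operatorname{tr}F_1$, with matrices of operator norm $O(1)$ and trace norm $O(m)$. Its mean and variance are therefore $O(m)$. Integrating the next derivative gives $\sup|Q^{(k)}-\mathbb EQ^{(k)}|=O_P(\sqrt m)$.

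The difference $\mathbb EQ(\lambda)-\mathbb EQ(\lambda_0)$ equals $\operatorname{tr}(P_\lambda^{-1}P_{\lambda_0}-I)+\log\det P_\lambda-\log\det P_{\lambda_0}$, where $P_\lambda$ is $K(\lambda)+\delta^2$ conjugated by $(\Gamma+\delta^2)^{-1/2}$. This is Lipschitz in trace norm on matrices with spectrum in $[c,C]$. By Lemma 2, replacing each $K$ with the corresponding $\theta\Gamma$ changes it by $o(m)$. By (2), its ratio to $m$ tends to
$$\frac2\pi\int_0^\infty\Big(\frac{1-z^2}{z^2+u^2}+\log\frac{z^2+u^2}{1+u^2}\Big)du=\Psi(\lambda).$$
Bounded third derivatives upgrade this to convergence in $C^2$.

Finally, $Q'(\lambda_0)=\operatorname{tr}\Sigma'-\zeta^T\Sigma'\zeta$ has variance $2\operatorname{tr}\Sigma'^2=2\mathbb EQ''(\lambda_0)\sim mD^2/\lambda_0^2$. The eigenvalues of $\Sigma'$ are bounded, so Lyapunov's theorem applies. ∎

Next, consider two cells of one Mondrian, or halves of one possible cut, allowing $B=B'$. We claim that
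$$\frac{u_B^TAu_{B'}}m\to\frac z\theta L_{BB'},\qquad\frac{u_B^TA^2u_{B'}}m\to\frac{z+z^{-1}}{2\theta}L_{BB'},\tag{4}$$
boundedly and in measure for the finite measures $\mathbb E\sum_{B,B'}$ and $\mathbb E\int d\pi$.

Indeed, the numerators are $1_B^T(K+\delta^2)^{-1}1_{B'}$ and $1_B^T(K+\delta^2)^{-1}\Sigma_0(K+\delta^2)^{-1}1_{B'}$. By Lemma 2, replacing $K(\lambda)$ and $K(\lambda_0)$ with $\theta\Gamma$ and $\theta_0\Gamma$ changes each by $u_B^TFu_{B'}$, where $F$ is deterministic and $\operatorname{tr}F^2=o(m)$. This is negligible because $\operatorname{tr}(F^2\,\mathbb E[\nu W])=o(m)$. Now use
$$(\theta\Gamma+\delta^2)^{-2}(\theta_0\Gamma+\delta^2)=(\theta\Gamma+\delta^2)^{-1}+(\theta_0-\theta)\Gamma(\theta\Gamma+\delta^2)^{-2}$$
and Lemma 3 with $t=\delta^2/\theta$, for which $\mu(t)\sim zm$.

**Lemma 8.** *For $r\ge2$ there are deterministic polynomials $P_{N,\lambda}$, of degree less than $r$ and without constant term, such that*
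$$\mathbb E\big|Q_M(\lambda)-Q(\lambda)-P_{N,\lambda}(1/M)\big|\le C\big(\sqrt{m\rho}+m\rho^{(r+1)/2}\big).$$
*Also $\mathbb E[Q_M-Q]=m\rho V_N+O(m\rho^{3/2})$, where $V_N$ does not depend on $M$ and $V_N'\to V'$ uniformly on $\mathcal I$.*

*Proof.* We have $Q_M-Q=\zeta^T(R-A)\zeta+\log\det(I+E)$. Given the Mondrians, its variance is $2\operatorname{tr}(R-A)^2$, which has mean $O(m\rho)$. Its conditional mean is
$$\sum_{k=1}^r(-1)^k\operatorname{tr}\big[(A\Delta)^k(A-I/k)\big]$$
plus a remainder bounded by $C\operatorname{tr}[|E|^{r+1}(I+(I+E)^{-1})]$. By Lemma 5, this bound has mean $O(m\rho^{(r+1)/2})$. Lemma 6 gives the first claim.

Taking $r=2$ gives the expansion of the mean, with
$$m^2V_N=\mathbb E\sum_{B,B'}(u_B^TAu_{B'})\big(u_B^T(A^2-A/2)u_{B'}\big)-c_N(\lambda).$$
The centering term $c_N$ and its derivatives are $O(m)$. By (4), $V_N\to V$ pointwise.

For a fixed partition, the double sum and its $\lambda$-derivatives are $O(m^2\nu^2)$. The Mondrian generator has total rate at most $D\nu$ and raises $\nu$ by one, so it maps functions that are $O(\nu^k)$ to functions that are $O(\nu^{k+1})$. Two applications of Dynkin's formula give $|V_N''|\le C$. Hence $V_N'\to V'$ uniformly. ∎

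### A.4 Proof of Proposition 3

Let $\bar\pi=M^{-1}\sum_i\pi_i$, and let $\eta$ be the jump of $Q_M$ that a possible cut would cause. Use the filtration generated by $y$ and the growing Mondrians. Then $Q_M$ is the integral of the drift $\mathcal D=M\int\eta\,d\bar\pi$ plus a martingale $\mathcal M$, whose predictable variation grows at rate $M\int\eta^2d\bar\pi$. It suffices to estimate these two rates at a fixed lifetime.

**Step 1: one cut.** Put $u=u_{B^<}$, $v=u_{B^>}$ and $J=uv^T+vu^T$. The cut changes $S$ to $S-J/M$. Consider the five scalars
$$\alpha_{uu}=\frac{u^TRu}m,\quad\alpha_{vv}=\frac{v^TRv}m,\quad\alpha_{uv}=\frac{u^TRv}m,\quad\xi_u=\frac{u^TR\zeta}{\sqrt m},\quad\xi_v=\frac{v^TR\zeta}{\sqrt m}.$$
For $q\ge2$, Jensen's inequality, Hölder's inequality and Lemma 5 give
$$\mathbb E\int|(R-A)u|^qd\bar\pi\le Cm^{q/2-1}\,\mathbb E\operatorname{tr}(|R-A|^q\bar W)\le C(m\rho)^{q/2},$$
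and likewise for $v$. So in every $L^q(\mathbb E\int d\bar\pi)$ the five scalars are bounded, and they change by $O(\sqrt\rho)$ when $R$ is replaced with $A$.

Woodbury's identity gives
$$\eta=\log\varpi+\frac\rho\varpi\Big(2(1-\rho\alpha_{uv})\xi_u\xi_v+\rho\alpha_{vv}\xi_u^2+\rho\alpha_{uu}\xi_v^2\Big),$$
where $\varpi=(1-\rho\alpha_{uv})^2-\rho^2\alpha_{uu}\alpha_{vv}=\det(S-J/M)/\det S$. Since $(u+v)(u+v)^T\preceq2(uu^T+vv^T)$, we have $S-J/M\succeq S/2$. As $J$ has at most one positive eigenvalue, $\varpi\ge1/2$.

Expanding around $\varpi=1$ gives, in every $L^q$,
$$\eta=\rho\eta_1+\rho^2\eta_2+O(\rho^3),\qquad\eta_1=2(\xi_u\xi_v-\alpha_{uv}),\tag{5}$$
where $\eta_2$ is a fixed polynomial in the five scalars. This proves the bound on $\mathcal M$.

**Step 2: averaging over cuts.** Let $g$ be a fixed polynomial in the five scalars, and let $g^A$ be its value with $A$ in place of $R$. Put $\bar g_N(\lambda)=\mathbb E\int g^Ad\pi$, which does not depend on $M$. Then
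$$\mathbb E\int g\,d\bar\pi=\bar g_N+O(\sqrt\rho),\qquad\mathbb E\Big|\int g\,d\bar\pi-\bar g_N\Big|\le C(\sqrt\rho+m^{-1/4}).\tag{6}$$
By Step 1, it remains only to bound the variance of the average of the variables $Y_i=\int g^Ad\pi_i$. These are bounded in $L^2$, and their conditional means given the Mondrians are independent.

By Wick's formula, the conditional covariance of $g^A$ at two cuts is at most $C\max|w^TA^2w'|/m$. Here $w$ is $u$ or $v$ for the first cut, and $w'$ is $u$ or $v$ for the second. Since
$$\mathbb E\iint(w^TA^2w')^2\,d\pi_1d\pi_2\le\operatorname{tr}\big[(A^2\,\mathbb EW)^2\big]\le Cm,$$
we get $|\operatorname{Cov}(Y_1,Y_2)|\le Cm^{-1/2}$. This proves (6).

**Step 3: the drift.** The matrix $\int J\,d\pi$ is dominated and has mean $-\Sigma'$. Write $\bar J=-\Sigma'+\Delta_J$ for its average. The first term of (5) contributes
$$\zeta^TR\bar JR\zeta-\operatorname{tr}R\bar J$$
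to $\mathcal D$. The derivative $Q'$ is the same expression with $(A,-\Sigma')$ in place of $(R,\bar J)$. Given the Mondrians, their difference has a variance whose mean is $2m\|R\bar JR+A\Sigma'A\|_2^2\le Cm\rho$.

In the conditional mean of the difference, substitute
$$R=A-A\Delta A+(A\Delta)^2A-(A\Delta)^3R .$$
The terms free of $\Delta$ and $\Delta_J$ cancel. Terms with at least three such factors are $O(m\rho^{3/2})$ in $L^1$, by Hölder's inequality and Lemma 5. By Lemma 6, the other terms have variance $O(m\rho)$ and mean proportional to $1/M$.

Treating $\eta_2$ by (6), we obtain $\mathcal D=Q'+m\rho v_N+e_0$. The function $v_N$ is deterministic and independent of $M$, and
$$|\mathbb Ee_0|\le Cm\rho^{3/2},\qquad\mathbb E|e_0|\le C\sqrt{m\rho}+Cm\rho(\sqrt\rho+m^{-1/4}).$$
Integrate in $\lambda$, take expectations and compare with Lemma 8. Dividing by $m\rho$ and letting $M\to\infty$ at fixed $N$ shows that $v_N=V_N'$ almost everywhere. The proposition follows with $e=e_0+m\rho(V_N'-V')$. ∎

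### A.5 Proof of Proposition 4

Put $\kappa=\rho+m^{-1/2}$ and
$$\mathbb G(s)=\frac{Q_M(\lambda_0(1+\kappa s))-Q_M(\lambda_0)}{m\kappa^2}.$$
Note that $M\kappa^3\ge\max(m^3/M^2,\,M/m^{3/2})\ge1$.

**Localization.** We have $\Psi(\lambda)\ge c_1(\lambda-\lambda_0)^2$ on $\mathcal I$. By Lemma 7, with probability tending to one, $Q+m\rho V$ contributes at least $c_2s^2-O_P(1)|s|$ to $\mathbb G$, uniformly in $s$. Let $\mathbb H$ be the contribution of $\mathcal M$ and $e$. Proposition 3 and Doob's inequality give
$$\mathbb E\sup_{|s|\le r}|\mathbb H(s)|\le o(1)\,r+C\sqrt{r/(M\kappa^3)}.$$
Apply Markov's inequality on the shells $2^k\le|s|\le2^{k+1}$ and sum over $k$. For large $r$, with probability as close to one as we wish,
$$\mathbb G(s)\ge c_2s^2/2\quad\text{for all }|s|\ge r.\tag{7}$$
Since $\mathbb G(0)=0$, we get $\hat\lambda_M-\lambda_0=O_P(\kappa)$, which proves consistency.

Uniformly for bounded $s$,
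$$\mathbb G(s)=\frac{D^2}4(s^2-2ss_N)+\frac{\mathcal M(\lambda_0(1+\kappa s))-\mathcal M(\lambda_0)}{m\kappa^2}+o_P(1),\qquad\kappa s_N=\frac{2Z_N}{D\sqrt m}+b\rho .\tag{8}$$
The same argument applied to $Q$ alone gives $\sqrt m(\hat\lambda_\infty/\lambda_0-1)=2Z_N/D+o_P(1)$.

**Cases (a) and (c).** Here $M\kappa^3\to\infty$, so the martingale term in (8) vanishes and the minimizer is $s_N+o_P(1)$. This proves both statements about $\hat\lambda_M$.

In case (a), the posterior density of $s$ is proportional to the prior times $\exp(-m\kappa^2\mathbb G(s)/2)$, and $m\kappa^2\to\infty$. By (7) and (8), it concentrates at $\lim s_N=b$.

**Case (b).** We use the martingale central limit theorem (Rebolledo, 1980) in the following form. Suppose square-integrable martingales start at zero, their predictable variations converge pointwise in probability to $\sigma^2s$, and their expected sums of fourth powers of jumps tend to zero. Then they converge weakly to $\sigma\mathbb B$.

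Apply this to the increments of $s\mapsto\mathcal M(\lambda_0(1+s/\sqrt m))$ on $[-r,r]$. The expected sum of fourth powers is $O(M\rho^4m^{-1/2})\to0$. By (5) and (6) with $g=\eta_1^2$, the predictable variation grows at rate $\lambda_0(m^{3/2}/M)\bar g_N(\lambda)+o(1)$ in $L^1$.

On this window, $\|A-I\|_{\rm op}\to0$, and a single Mondrian makes a cut with vanishing probability. Hence $\bar g_N(\lambda)=\bar g_N(\lambda_0)+o(1)$. By Wick's formula, (4) and (1),
$$\begin{aligned}\bar g_N(\lambda_0)&\to\frac4{\theta_0^2}\,\mathbb E\int\big(L_{B^<B^<}L_{B^>B^>}+L_{B^<B^>}^2\big)d\pi\\&=\frac{4Da(\lambda_0)^{D-1}}{\theta_0^2}\int_0^1\Big[(2-e^{-\lambda_0x})(2-e^{-\lambda_0(1-x)})+1\Big]dx=\frac{\tau^2}{\lambda_0}.\end{aligned}$$
So the limit is $\tau c^{-1/2}\mathbb B$. The event $\{Z_N\le x\}$ is known at the start of the filtration, and the hypotheses survive conditioning on it. Therefore $\mathbb B$ is independent of $Z$.

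It follows that $Q_M(\lambda_0(1+s/\sqrt m))-Q_M(\lambda_0)$ converges weakly, uniformly on compact sets, to
$$\frac{D^2}4(s^2-2ss_0)+\frac\tau{\sqrt c}\mathbb B(s),\qquad s_0=\frac2DZ+\frac bc .$$
This limit is continuous and has an almost surely unique minimizer. The rescaled minimizers are tight, so they converge in law to it by the argmax theorem (Kim and Pollard, 1990, Section 2). By stationarity of increments and Brownian scaling, that minimizer has the law of $s_0+(16\tau^2/(D^4c))^{1/3}\mathbb T$. ∎

### A.6 Proof of Proposition 2

We return to unwhitened matrices. Write $y=f+\delta\chi$, with $f\sim\mathcal N(0,K(\lambda_0))$ and $\chi$ an independent standard normal vector. Put
$$Q^*=Q_M-|\chi|^2-N\log\delta^2,\qquad\Xi=N(\log M)^{2D-2}/M .$$
Treating $M\ge N^{1/4}$ and $M<N^{1/4}$ separately shows that $\Xi/m\to\infty$. Below, constants with subscript $0$ depend only on $D$ and $\lambda_0$.

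**Lower bound for $\lambda\le\ell$.** Let $P$ project onto the range of $K_M(\ell)$, which contains the ranges at all smaller lifetimes. Then $(K_M(\lambda)+\delta^2)^{-1}\succeq\delta^{-2}(I-P)$, so
$$\delta^2\inf_{\lambda\le\ell}Q^*(\lambda)\ge|(I-P)f|^2+2\delta\chi^T(I-P)f-\delta^2|P\chi|^2 .$$
With probability tending to one, $P$ has rank at most $k=\lceil2(1+\ell)^DM\rceil$. By interlacing, the covariance of $(I-P)f$ then has $k$ eigenvalues at least as large as the $2k$-th eigenvalue of $K(\lambda_0)$. By Lemmas 1 and 2, that eigenvalue is at least $c_0N(\log k)^{2D-2}/k^2$.

The last two terms of the display are $O_P(|(I-P)f|+M)$. So, with probability tending to one,
$$\delta^2\inf_{\lambda\le\ell}Q^*(\lambda)\ge c_0\,\Xi/(1+\ell)^D .\tag{9}$$

**Upper bound at $\lambda=\Lambda$.** We have
$$Q^*(\Lambda)\le f^T(K_M+\delta^2)^{-1}f+2\delta\chi^T(K_M+\delta^2)^{-1}f+\log\det(I+K_M/\delta^2).$$
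The last term is nonnegative. By concavity and Lemmas 1 and 2, its mean is at most $C\int_{\delta^2}^\infty\mu(t)\,dt/t=O(m)$. The middle term is centered, with conditional variance at most four times the first term. Since $K(\lambda_0)\preceq C_0\Gamma$, the proposition follows from (9) and Markov's inequality once we show
$$\delta^2\,\mathbb E\operatorname{tr}\big[\Gamma(K_M+\delta^2)^{-1}\big]\le C_0\,\Xi/\theta,\qquad\theta=(2\Lambda)^D.\tag{10}$$

Choose $t$ with $\mu(t)=\theta M$. Then $t\to\infty$, $t$ is admissible, and $t\mu(t)\le C_0\Xi/\theta$ for large $N$ by Lemma 1. For $s\ge1$, let $k_s$ count the eigenvalues of $\delta^2\Gamma^{1/2}(K_M+\delta^2)^{-1}\Gamma^{1/2}$ above $2st$. This matrix is at most $\Gamma$, so its trace is at most
$$\sum_j\min(\gamma_j,2t)+2t\int_1^\infty k_s\,ds\le3t\mu(t)+2t\int_1^\infty k_s\,ds .\tag{11}$$
On a subspace of dimension $k_s$ we have $K_M+\delta^2\le\delta^2\Gamma/(2st)$. Since $t\to\infty$, on that subspace
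$$K_M-K\le-c(\Gamma+st)\qquad\text{and}\qquad K_M/\theta-\Gamma\le-\tfrac12(\Gamma+st).$$
The first inequality and Lemma 4 with $p=4$ give $\mathbb Ek_s\le C\mu(t)s^{-3/2}$, with a constant that may depend on $\Lambda$.

To remove this dependence, fix $s$ and write $\mu=\mu(st)$. For a single Mondrian, let
$$X=\theta^{-1}(\Gamma+st)^{-1/2}K_1(\Gamma+st)^{-1/2}.$$
By Lemma 3, $\theta\|X\|_{\rm op}/\mu\to\|L\|_{\rm op}\le2^{D+1}$ almost surely, and $\operatorname{tr}X\le C\nu\mu$. Put $x=2^{D+2}\mu/\theta$ and split according to whether $\|X\|_{\rm op}\le x$. This gives
$$\mathbb E\operatorname{tr}X^4\le x^3\operatorname{tr}\mathbb EX+o(\mu^4),\qquad\mathbb EX^2\preceq x\,\mathbb EX+F,$$
where $0\preceq F\preceq\mathbb EX^2\preceq C\mu I$ and $\operatorname{tr}F=o(\mu^2)$. In particular $\operatorname{tr}F^2=o(\mu^3)$.

By Lemma 2, $\mathbb EX-\Gamma(\Gamma+st)^{-1}$ is bounded and has trace norm $o(\mu)$. Also $x/M\to2^{D+2}s^{-1/2}$. The second subspace inequality and (3) now give
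$$\mathbb Ek_s\le16\,\mathbb E\operatorname{tr}\big(\bar X-\Gamma(\Gamma+st)^{-1}\big)^4\le\big(C_0s^{-3/2}+o(1)\big)\mu(t).$$
The earlier bound dominates the integrand in (11), so the reverse Fatou lemma proves (10). ∎

### A.7 Proof of Proposition 5

The weights in Algorithm 1 satisfy $\sum_kw_kP(1/(kM))=P(0)$ for every polynomial $P$ of degree less than $r$. We have $\rho\le N^{-\varepsilon+o(1)}$ and $r\varepsilon\ge2$, so $m\rho^{(r+1)/2}\le\sqrt{m\rho}$. Lemma 8 therefore gives $\sup_\lambda\mathbb E|\tilde Q-Q|\le C\sqrt{m\rho}$.

By Lemma 7 and the vanishing moments of $\varphi$, uniformly on $[\Lambda_-+h,\Lambda-h]$,
$$|(\varphi_h*\tilde Q)'-Q'|\le Ch^{-2}\int_{\mathcal I}|\tilde Q-Q|+Ch^r\sup_{\mathcal I}|Q^{(r+1)}|=O_P\big(h^{-2}\sqrt{m\rho}+mh^r\big).$$
Here $h^{-2}\sqrt\rho\le N^{-\varepsilon/10+o(1)}$ and $\sqrt m\,h^r\le N^{-3/20+o(1)}$, so the error is $o_P(\sqrt m)$.

By Lemma 7, the increment of the smoothed objective from $\lambda_0$ is then, uniformly in $\lambda$,
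$$\big(Q'(\lambda_0)+o_P(\sqrt m)\big)(\lambda-\lambda_0)+m\Psi(\lambda)+o_P(m)(\lambda-\lambda_0)^2 .$$
Any minimizer therefore satisfies $\sqrt m(\tilde\lambda/\lambda_0-1)=2Z_N/D+o_P(1)$. This is the expansion found for $\hat\lambda_\infty$ in A.5. ∎
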